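# A Short Proof That Two-Server PIR Yields Private Coded Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gholami, Wan, Sun, Ji and Caire showed that a two-server private information retrieval (PIR) scheme can be turned into a coded caching scheme with private demands. The caches are also private if the two queries are independent under a uniform demand. We prove their theorem by a reduction to ordinary coded caching. The possible answers of the second server are treated as a library of files and delivered by a non-private scheme, with the requests in the clear. Decoding and load are inherited from that scheme, and one independence observation gives both kinds of privacy. For PIR answers of fixed length, which the original load calculation presupposes, this gives the whole theorem, including time-sharing and subpacketization.

If download cost is instead measured by entropy, we recover the memory-load tradeoff asymptotically with private demands, and with private caches when the queries are independent for each fixed demand. Under this reading the subpacketization claim is false for schemes that store and send whole packets.

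## I. Introduction

In coded caching, a server holding $N$ files serves $K$ users over a shared link. Each user fills a cache before its demand is known, and the server later sends one broadcast from which every user decodes its file. The scheme of Maddah-Ali and Niesen (MAN) [1] stores a fraction $t/K$ of the library in each cache and broadcasts $(K-t)/(t+1)$ file lengths. Its decoders need the whole demand vector, so it offers no privacy.

### A. Private coded caching

Wan and Caire [2] formulated coded caching with private demands. One family of schemes hides the real users among $NK$ virtual users of a non-private scheme [2]–[4], at the price of a subpacketization that can be exponential in $NK$. Yan and Tuninetti [5] avoided this price by caching secret linear combinations of subfiles as keys. The optimal tradeoff is known in some cases, including $N=K=2$ [6] and large caches [7].

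Gholami, Wan, Sun, Ji and Caire [8] added the requirement that the broadcast hide how the other users' caches were filled. Their main theorem [8, Theorems 4 and 5] generalizes the keys of [5] to the answers of a two-server PIR scheme. The only proof we know is the original one [8, Appendices A and B]. It defines modified multicast messages, checks their decoding and size, and bounds each of the two leakages by a chain of mutual information inequalities.

### B. Brief review of PIR

In PIR [9], a user downloads one of $N$ messages from replicated servers, none of which may learn which message is wanted. The least download cost was determined in [10] and attained with short messages in [11]. Since one query says nothing about the demand, it can be issued before the demand exists. This observation underlies [8], and also offline/online PIR [12].

### C. Contributions

- We prove the theorem of [8] for fixed-length answers by running a non-private scheme, unchanged, on a *library of answers* (Theorem 1). There is no new multicast code to analyze, and a single independence statement replaces both chains of inequalities.
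- The reduction does not look inside the delivery code. It therefore also gives the extensions to placement delivery arrays in [8, Corollaries 2 and 3], again for fixed-length answers (Corollary 1).
- Download cost is described in [8] both as a length and as an entropy. Under the entropy reading we prove the tradeoff asymptotically, with cache privacy under the independence condition as printed in [8] (Theorem 2). The stated subpacketization cannot then be kept by whole-packet schemes (Proposition 1).

One case is not settled here: cache privacy at the entropy cost, when answer lengths vary and the queries are independent only after averaging over the demand. The original proof does not cover it either (see Section IV).

The corner-point schemes we obtain are those of [8], and the independence facts behind our privacy step are used there too. Our contribution is the shorter derivation. Earlier reductions to non-private schemes enlarge the set of users [4] or the class of demands [5], whereas ours changes the library. Treating function values as files appears in [13], and computing multicast side information from locally stored blocks is the principle of coded distributed computing [14].

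### D. Paper organization

Section II fixes the model. Section III states the theorem and gives its complete proof. Section IV and the appendices concern only the entropy reading, and Section V concludes.

### E. Notation convention

We write $[n]=\{1,\dots,n\}$ and $[a:b]=\{a,\dots,b\}$, and $\oplus$ for bitwise XOR. In Sections II and III, bits may be replaced by symbols of any finite abelian group.

## II. System Model

### A. Problem formulation

We use the model of [8]. The library $W=(W_1,\dots,W_N)$ consists of independent uniform files of $F$ bits.

*Placement.* The cache $Z_k$ of user $k$ is a function of $W$ and of random metadata $\mathscr M_k$, and it contains $\mathscr M_k$. The metadata are jointly independent of $W$. As in [8, (4)], they may be correlated across users.

*Delivery.* The demands $\mathbf d=(d_1,\dots,d_K)$ are i.i.d. uniform on $[N]$, independently of the library and the metadata. The server broadcasts $X$, and user $k$ must recover $W_{d_k}$ from $(d_k,Z_k,X)$. The server may randomize. We use this only to select a second PIR query when the first query and the demand do not determine it.

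*Privacy.* The demands are private if (1) holds for every $k$, and the caches are private if (2) does:

$$I(\mathbf d;X\mid d_k,Z_k)=0, \tag{1}$$

$$I(\mathscr M_1,\dots,\mathscr M_K;X\mid d_k,Z_k)=0. \tag{2}$$

*Objective.* A pair $(M,R)$ is achievable if there are schemes with $F\to\infty$, $H(Z_k)\le MF+o(F)$ and $H(X)\le RF+o(F)$. Thus, as in [8], memory and load are averages, and metadata of $o(F)$ bits are neglected. The *subpacketization* is the number of equal packets into which a scheme cuts each file.

### B. Review of the MAN scheme

We need the following form of the non-private result. It makes no assumption on the number of files or on their joint distribution.

**Lemma 1** ([1]). *Let $t\in[0:K-1]$ and*

$$f=\binom Kt,\qquad z=\frac tK,\qquad R_0=\frac{K-t}{t+1}.$$

*There are sets $\mathcal P_1,\dots,\mathcal P_K\subseteq[f]$ of size $zf$ with the following property. Let files $V_q$ of equal length be cut into equal subfiles $V_{q,1},\dots,V_{q,f}$, and let user $k$ know $V_{q,i}$ for all $q$ and all $i\in\mathcal P_k$. For any public requests $q_1,\dots,q_K$, a broadcast of $R_0$ file lengths, computed from the files and the requests, lets each user $k$ recover $V_{q_k}$.*

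*Proof.* Label the $f$ positions by the $t$-subsets of $[K]$, and let $\mathcal P_k$ consist of those containing $k$. For each $(t+1)$-subset $\mathcal S$, send $\bigoplus_{j\in\mathcal S}V_{q_j,\mathcal S\setminus\{j\}}$. A user $k\in\mathcal S$ knows every term but its own, and so obtains all its missing subfiles. The load is $\binom K{t+1}/\binom Kt=R_0$. ∎

### C. Review of two-server PIR

A two-server PIR scheme for $N$ messages of $B$ bits consists of answer functions $\gamma_1,\gamma_2$ and a random triple $(d,Q_1,Q_2)$, independent of the messages $w=(w_1,\dots,w_N)$. The demand $d$ is uniform on $[N]$, and the query $Q_s$ lies in a finite set $\mathcal Q_s$. Server $s$ answers $A_s=\gamma_s(Q_s,w)$. There are two requirements:

- the triple and the two answers determine $w_d$;
- each of $Q_1$ and $Q_2$ is independent of $d$.

The scheme has *fixed-length costs* $(R_1,R_2)$ if $A_s$ has $R_sB$ bits. Applying the same queries to many blocks changes neither these costs nor the subpacketization, so $B$ may be taken arbitrarily large.

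**Definition 1.** The scheme has *uniform demand and independent queries* (UDIQ) if $Q_1$ and $Q_2$ are independent.

As printed, [8, Definition 1] asks for independence given each value of $d$. That implies our condition, because the law of each query does not depend on $d$. The examples in [8] are verified only for the weaker condition above, so we assume only that one.

## III. Main Results

**Theorem 1** (From PIR to coded caching [8, Theorems 4 and 5]). *Suppose a two-server PIR scheme for $N$ messages has fixed-length costs $(R_1,R_2)$ and subpacketization $F'$. Let $\mu_1,\mu_2\ge0$ with $\mu_1+\mu_2=1$. For any number $K$ of users, the lower convex envelope of $(0,N)$, $(N,0)$ and the points*

$$\left(\frac{Nt}K+\Big(1-\frac tK\Big)(\mu_1R_1+\mu_2R_2),\ \ (\mu_1R_2+\mu_2R_1)\frac{K-t}{t+1}\right),\quad t\in[0:K-1], \tag{3}$$

*is achievable with private demands. The point with index $t$ is achieved with subpacketization $\binom KtF'$. If the PIR scheme is UDIQ, the caches are private as well.*

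*Proof.* First let $\mu_1=1$, and take $f,z,R_0,\mathcal P_k$ from Lemma 1. Cut each file into $f$ subfiles. The $i$th subfiles of the $N$ files form a PIR database $W^{(i)}$, so the subpacketization is $fF'$.

Give the users independent copies $T_k=(d_k,Q_{1,k},Q_{2,k})$ of the PIR triple. Since $Q_{1,k}$ is independent of $d_k$, it can be drawn at placement. The server draws $Q_{2,k}$ from its conditional law once $d_k$ arrives.

*Placement.* User $k$ stores $\mathscr M_k=Q_{1,k}$, the database $W^{(i)}$ for $i\in\mathcal P_k$, and the first answer $\gamma_1(Q_{1,k},W^{(i)})$ for $i\notin\mathcal P_k$. The memory is $zN+(1-z)R_1$.

*Delivery.* Form the library of answers

$$V_q=\big(\gamma_2(q,W^{(1)}),\dots,\gamma_2(q,W^{(f)})\big),\qquad q\in\mathcal Q_2. \tag{4}$$

For $i\in\mathcal P_k$, user $k$ can compute the $i$th subfile of every $V_q$. So the server announces the requests $q_k=Q_{2,k}$ and applies Lemma 1 to this library. Its files have $R_2F$ bits, so the load is $R_2R_0$. Each user now has both answers for every database it did not store, and recovers its file.

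*Privacy.* Everything user $k$ sees is a function of

$$\big(W,\ T_k,\ (Q_{2,j})_{j\ne k}\big). \tag{5}$$

Let $U_j=d_j$ for all $j$ or, under UDIQ, let $U_j=Q_{1,j}$ for all $j$. In either case $U_j$ is independent of $Q_{2,j}$. As $W,T_1,\dots,T_K$ are independent, $(U_j)_{j\ne k}$ is independent of (5). User $k$ already knows $U_k$, so the first choice gives (1) and the second gives (2).

*Time-sharing.* Exchanging the servers gives the case $\mu_2=1$. Broadcasting or caching the whole library gives $(0,N)$ and $(N,0)$, with no leakage. Every claimed point is a convex combination of these, so choose the scheme by a public coin with the required weights, recorded in every cache. Memory and load average, the left sides of (1) and (2) are averages of zeros, and no file is cut further. ∎

The proof uses only the statement of Lemma 1, so any scheme with the same property can take the place of the MAN scheme.

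**Corollary 1.** *Suppose a non-private scheme has the property in Lemma 1 with some parameters $(f,z,R_0)$. Then a PIR scheme as in Theorem 1 yields the point*

$$\big(zN+(1-z)(\mu_1R_1+\mu_2R_2),\ \ (\mu_1R_2+\mu_2R_1)R_0\big)$$

*with subpacketization $fF'$ and private demands. Under UDIQ the caches are also private.*

A $(K,f,Z,S)$ placement delivery array gives such a scheme with $z=Z/f$ and $R_0=S/f$ [15]. This is the setting of [8, Corollaries 2 and 3].

**Remark 1** (Role of the hypotheses). In a UDIQ scheme, $d$, $Q_1$ and $Q_2$ are pairwise independent, and each pair is used once. Independence of $Q_1$ and $d$ lets placement precede the demand. Independence of $Q_2$ and $d$ hides the demand. Independence of $Q_2$ and $Q_1$ hides the cache.

**Remark 2** (Why a coin). Time-sharing the two server roles by splitting the files, with fresh queries on each part, can destroy cache privacy. Suppose $Q_2=Q_1+d$ and $Q_2'=Q_1'+d$ modulo $N$, with $Q_1,Q_1'$ independent and uniform. The cache metadata are then $(Q_1,Q_2')$ and the broadcast contains $(Q_2,Q_1')$. It reveals $Q_1+Q_2'=Q_2+Q_1'$.

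**Example 1** ($N=3$). The PIR scheme of [8, Appendix C] can be written as follows. Index the messages by $\mathbb Z_3$, take $Q_1$ uniform, and set $Q_2=-Q_1-d$. Server 1 returns the XOR of the two messages other than $w_{Q_1}$, and server 2 returns $w_{Q_2}$. Either $Q_1=Q_2=d$, or the three indices are distinct and the XOR of the answers is $w_d$. The triple is pairwise independent.

Here the library (4) is the original library. Delivery is ordinary MAN delivery for the announced requests $Q_{2,k}$. For $K=2$ and $t=1$, this gives $(M,R)=(2,1/2)$ with private demands and caches.

## IV. PIR Schemes with Variable-Length Answers

In [8, Section I-B] download cost is the length of an answer, while in [8, Section II-C] it is $H(A_s)/B$. The two differ when the length depends on the query. This is harmless for the answer that is cached, since memory is an average. It matters for the answer that is delivered, since an XOR is as long as its longest term. The count in [8, Appendix A] charges one average answer per XOR, and so does not apply in this case.

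The tradeoff can still be reached by repeating the PIR scheme until the lengths concentrate. The following theorem is proved in Appendix A.

**Theorem 2.** *For any two-server PIR scheme, put $R_s=H(A_s)/B$. The envelope in Theorem 1 is achievable with private demands, with no bound claimed on the subpacketization. The caches are also private if $Q_1$ and $Q_2$ are independent given each value of $d$.*

To see that the subpacketization claim must be dropped, consider the scheme for $N=2$ in [11], reproduced in [8, Table I]. With probability $1/2$, server 1 returns nothing and server 2 returns $w_d$. Otherwise server 1 returns $w_1\oplus w_2$ and server 2 returns the other message. This scheme is UDIQ in the sense of Definition 1, with $F'=1$ and average costs $(1/2,1)$.

For $K=2$, $t=1$ and $\mu_2=1$, formula (3) would give $(3/2,1/4)$ with two packets per file. The construction actually has load $3/8$, because its XOR is empty only when both terms are. The next statement, proved in Appendix B, shows that no other construction reaches the claimed point either.

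Call a scheme *whole-packet* if, apart from metadata, every cache and broadcast consists of a whole number of packet-sized strings. This number must be determined by the metadata, which do not depend on the library. Memory and load are counted by expected length, and the strings may be arbitrary functions of the library.

**Proposition 1.** *For $N=K=2$, no whole-packet scheme with two packets per file achieves $(3/2,1/4)$ with private demands.*

For this particular PIR scheme, doubling the subpacketization suffices. Run it on the first halves of the messages, and use the opposite of its two cases on the second halves. The queries are unchanged, and the answers have fixed lengths $B/2$ and $B$. Theorem 1 then applies with $F'=2$, including cache privacy.

## V. Conclusion

A user who stores a block of the library can compute every PIR answer on that block. For fixed-length answers, this reduces the theorem of [8] to non-private coded caching and the pairwise independences of the PIR triple. For variable-length answers, we leave open whether the average costs can always be attained with private caches under Definition 1 alone.

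## Appendix A: Proof of Theorem 2

Take messages of $L^2B$ bits, arranged in $L$ rows of $L$ blocks. Given the demand, draw an independent query pair for each row and apply it to every block of that row. Given $d$, the $L$ queries to one server are i.i.d. with a law that does not depend on $d$, so this is again a PIR scheme. If $Q_1$ and $Q_2$ are independent given each value of $d$, then all $2L$ queries are independent and the new scheme is UDIQ. The queries occupy $O(L)$ bits.

Server $s$ encodes its answers for a row with a Shannon prefix code for their law given that row's query. The expected length is at most $LH(A_s\mid Q_s)+1\le LR_sB+1$. No codeword has more than $LNB$ bits, because every possible value has conditional probability at least $2^{-LNB}$. The total answer length $\Lambda_s$ is a sum of $L$ independent such lengths, so

$$\mathbb E\Lambda_s\le L^2R_sB+L,\qquad \operatorname{Var}\Lambda_s\le L^3N^2B^2 .$$

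Use this scheme in the proof of Theorem 1, with $F=fL^2B$. In each XOR of Lemma 1, pad the terms with zeros to the longest one and announce that length, using $O(\log L)$ bits. A user cancels the other terms as before, and the prefix property lets it discard the padding. Each of the $t+1$ terms has length distributed as $\Lambda_2$, so the expected length of the XOR is at most

$$\mathbb E\Lambda_2+(t+1)\,\mathbb E|\Lambda_2-\mathbb E\Lambda_2|\le L^2R_2B+O(L^{3/2}).$$

Memory and load therefore exceed (3), for $\mu_1=1$, by at most $O(L^{-1/2})$. The view of user $k$ is still a function of (5), so the privacy and time-sharing steps are unchanged. Let $L\to\infty$. ∎

## Appendix B: Proof of Proposition 1

We use one published result. For $N=K=2$, every demand-private scheme with caches of $MF$ bits and broadcasts of $RF$ bits satisfies

$$3M+3R\ge5, \tag{6}$$

even if the server has private randomness [6, Theorem 5].

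Suppose a scheme as in the proposition exists. Fix the cache metadata and the server's randomness. Let $u_k$ be the number of packets in cache $k$, and let $v_{ij}$ be the number broadcast for the demands $(i,j)$. One cache, together with two broadcasts in which its owner requests different files, determines all four packets of the library. Hence, for all $i,i',j,j'\in[2]$,

$$u_1+v_{1j}+v_{2j'}\ge4,\qquad u_2+v_{i1}+v_{i'2}\ge4. \tag{7}$$

On average a cache holds at most $3$ packets and a broadcast at most $1/2$. So the mean of the eight left sides in (7) has expectation at most $4$, and all eight are equalities almost surely. It follows that the four numbers $v_{ij}$ have a common value $v$, and that $u_1=u_2=4-2v$. Since $\mathbb Eu_1\le3$, one of the values $v=1$ and $v=2$ has positive probability.

Each user can read $v$ from its own cache metadata. Conditioning on this value therefore preserves decoding and (1), and does not change the law of the files and demands. We obtain a demand-private scheme with fixed lengths and, up to negligible metadata, $(M,R)=(1,1/2)$ or $(0,1)$. Both contradict (6). ∎
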